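\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\InvL}{\mathit{Inverse}_L}
\newcommand{\InvR}{\mathit{Inverse}_R}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\red}{\twoheadrightarrow}
\newcommand{\ord}{\operatorname{order}}

\title{A Short Proof of Soundness and Second-Order Completeness\\
for Corrected Inverse Lambda Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse lambda algorithms recover the meaning of an unknown word from the
meaning of a phrase that contains it. Given formulas $G$ and $H$ of typed Answer
Set Programming (ASP) lambda calculus, they look for $F$ with $F@G=H$ or with
$G@F=H$. Baral, Dzifcak, Gonzalez and Gottesman state that the algorithms are
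sound, and that they are complete when the function has order at most two and its
argument has order at most one. Their completeness proofs examine four conditions
under each of six combinations of orders. Small examples show that the printed
algorithms need corrections for these statements to hold. For the corrected
algorithms we prove the same statements without any case analysis on orders. Both
completeness theorems follow from one short induction, which unfolds the rightmost
occurrence of a variable. For inputs within the order bounds whose constants have
base types, we also show that the first algorithm can be run in polynomial time,
and the second in time $n^{k+O(1)}$, where $n$ is the input size and $k$ counts
the occurrences of the first bound variable of $G$.
\end{abstract}

\section{Introduction}

In the tradition of Montague \cite{montague}, words denote $\lambda$-terms and
phrases get their meanings by application. A system that learns its lexicon has to
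run this process backwards. The algorithms $\InvL$ and $\InvR$ of Gonzalez
\cite{gonzalez} do so by solving $F@G=H$ and $G@F=H$, respectively, for $F$. They
have been used in semantic parsing \cite{iwcs} and studied for first-order logic
\cite{fol}. Baral, Dzifcak, Gonzalez and Gottesman \cite{bdgg} study them for ASP,
and their main result is that the algorithms are sound and, up to order two,
complete.

The two completeness proofs occupy pages 4--11 of the online appendix of
\cite{bdgg}. As Section~7 of that paper explains, they argue by contradiction,
going through the four conditions of an algorithm for each of six combinations of
the orders of $F$, $G$ and $H$. We know of no later proof.

An example shows how these cases can be avoided. Let $P=\lambda x.hunt(x)$ be the
meaning of ``hunt'', and let $\lambda w.M_2$, with $M_2$ as in
Table~\ref{tab:cats}, be the meaning of ``most cats''. We compute the meaning
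$H=(\lambda w.M_2)@P$ of the sentence by removing one occurrence of $w$ at a time,
from right to left.

\begin{table}[htb]
\centering
\begin{tabular}{r|l}
$M_2$ & $w@X \leftarrow cat(X),\ \naf\neg\, w@X.$\\
$M_1$ & $w@X \leftarrow cat(X),\ \naf\neg\, hunt(X).$\\
$H=M_0$ & $hunt(X) \leftarrow cat(X),\ \naf\neg\, hunt(X).$
\end{tabular}
\caption{Computing the meaning of ``Most cats hunt''.}
\label{tab:cats}
\end{table}

Read upwards, each step replaces an instance of the body of $P$ by a call of $w$.
The first upward step is what $\InvL$ looks for, and the whole sequence is what
$\InvR$ looks for. So it is enough to prove that such a table always exists. It
does when $P$ has order at most one, because then no step leaves a redex behind.

That substitution at base type creates no redex is classical. It is part of the
usual normalization proof for simple types \cite[Chapter~4]{glt} and underlies
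second-order matching \cite{huetlang}.\footnote{Matching in the calculus without
vacuous abstraction is treated by Hustadt \cite{hustadt}, and the complexity of
restricted second-order matching by Hirata, Yamada and Harao \cite{hirata}. We use
no result on matching from these works.} The words \emph{fold} and \emph{unfold}
are borrowed from Burstall and Darlington \cite{bd}. Our contributions are the
following.

\begin{itemize}
\item We show that both completeness theorems of \cite{bdgg} fail if the
algorithms are read literally, and we state the corrections explicitly.
\item For the corrected algorithms we prove soundness at all orders, and
completeness under the order bounds of \cite{bdgg}. The proofs take about a page.
\item Within those bounds, and with constants of base type, we give running times
for the corrected algorithms. The correctness proofs do not depend on this part.
\end{itemize}

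Section~\ref{sec:background} recalls the calculus. Section~\ref{sec:operators}
defines the algorithms, and Section~\ref{sec:examples} gives the examples that
call for the corrections. The theorems and their proofs are in
Section~\ref{sec:results}.

\section{Background}\label{sec:background}

\subsection{Typed ASP Lambda Calculus}

The \emph{base types} are $e,a,l,g,d,h,t$. They stand for ASP terms, atoms,
literals, literals possibly preceded by $\mathit{not}$, rule bodies, rule heads
and programs. They are partially ordered by $a<l<g<d$ and $l<h$. All other types
have the form $\sigma\to\tau$.

By a \emph{symbol} we mean a function symbol, a predicate symbol or an ASP
connective, including those that form rules and programs. For instance, $\neg$
takes an $a$ to an $l$, and $\leftarrow$ takes an $h$ and a $d$ to a $t$. We need
only that each symbol has fixed base types for its arguments and its result. ASP
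variables such as $X$ count as constants of type $e$.

\begin{definition}[Typed terms and formulas]
Each variable and constant has a declared type. A symbol with arguments of the
required types has its result type. If $Q$ has type $\sigma\to\tau$ and $P$ has
type $\sigma$, then $Q@P$ has type $\tau$. If $x$ is declared of type $\sigma$ and
occurs free in a term $B$ of type $\tau$, then $\lambda x.B$ has type
$\sigma\to\tau$. A term of base type also has every larger base
type.\footnote{Definition~7 of \cite{bdgg} withholds this last rule from variables
and constants. We follow the examples of that paper, such as
$\lambda v.(v\ \mathit{or}\ \neg v\leftarrow.)$, which use it for them too.}
A \emph{formula} is a typed term without free variables. A term is \emph{normal}
if it contains no redex $(\lambda x.B)@A$.
\end{definition}

Application associates to the left. Terms are identified up to renaming of bound
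variables, which are kept distinct from free ones. We write $\red$ for
$\beta$-reduction in zero or more steps. For normal $H$, the equation $H=Q@P$
means that $Q@P$ is typed and $Q@P\red H$.

We use two standard facts. First, a term reduces to at most one normal term, by
the Church--Rosser theorem \cite{barendregt}. Second, reduction preserves every
type of a term and its set of free variables. Indeed, in contracting
$(\lambda x.B)@A$ we can put the typing of $A$ in place of that of $x$, and $A$ is
not lost because $x$ occurs in $B$.

If there are constants of function type, a normal formula $Q$ of function type
need not be an abstraction. When such a $Q$ is the function in an equation
$H=Q@P$, we replace it by $\lambda w.Q@w$. This is again a normal formula, with
the same order and the same result on every argument.

\subsection{Type Order}

Base types have order zero, and
$\ord(\sigma\to\tau)=\max(\ord(\sigma)+1,\ord(\tau))$. The types of a term differ
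at most in their last base type, so the term has a well-defined order. If
$\lambda x_1\ldots\lambda x_s.B$ has order at most one, then every $x_i$ has base
type.

\section{The Inverse Lambda Operators}\label{sec:operators}

The algorithms repeatedly use one operation: they view a sub-term as an instance
of a template and replace it by a variable applied to the arguments of that
instance. We give this operation a name.

\begin{definition}[Fold]
Let $P$ be a term in which the variable $w$ does not occur. Write
$P=\lambda x_1\ldots\lambda x_r.B$ for some $r\ge0$, where $B$ may itself be an
abstraction. A \emph{$P$-fold} replaces one occurrence of a sub-term
\[
B[A_1/x_1,\ldots,A_r/x_r]
\]
that does not contain $w$ by the \emph{call} $w@A_1@\cdots@A_r$. We write
$T\Rightarrow_P M$ if $T$ does not contain $w$ and $M$ comes from $T$ by one or
more $P$-folds. The value of $r$ may vary from fold to fold.
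\end{definition}

An output $F$ is \emph{admissible} if it is a normal formula and the relevant
application, $F@G$ or $G@F$, is typed. This is a syntactic check and involves no
reduction. Each algorithm uses the first case that offers an admissible $F$ and
returns any such $F$. If no case does, it returns $\mathit{null}$. We keep the
numbering of \cite{bdgg}, where case~2 is folding with $r=0$ and case~3 is folding
with $r\ge1$. The list $\lambda\vec v$ may be empty.

\begin{definition}[$\InvL(H,G)$]\leavevmode
\begin{itemize}
\item[1.] If $G$ is $\lambda v.v$, take $F=\lambda v.v@H$.
\item[2--3.] If $H\Rightarrow_G M$, take $F=\lambda w.M$.
\item[4.] If $H$ is $\lambda\vec v.J$, $G$ is $\lambda w.M$ and
$J\Rightarrow_P M$, take $F=\lambda z.\lambda\vec v.z@P$.
\end{itemize}
\end{definition}

\begin{definition}[$\InvR(H,G)$]\leavevmode
\begin{itemize}
\item[1.] If $G$ is $\lambda v.v@J$ for a formula $J$, take $F=\InvL(H,J)$.
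\item[2--3.] If $G$ is $\lambda w.M$ and $H\Rightarrow_P M$, take $F=P$.
\item[4.] If $H$ is $\lambda\vec v.J$, $G$ is $\lambda z.\lambda\vec v.z@P$ and
$J\Rightarrow_P M$, take $F=\lambda w.M$.
\end{itemize}
\end{definition}

As in \cite{bdgg}, the template $P$ in case 2--3 of $\InvR$ is sought among the
terms obtained from a sub-term of $H$ by abstracting some of its sub-terms. The
first fold shows that every possible $P$ has this form.
Section~\ref{sec:complexity} gives an explicit search procedure.

The printed algorithms use an operator $T(A:B)$ that replaces \emph{every}
occurrence of $A$ in $T$ by $B$. Apart from notation, such as listing the
arguments of a call in the order of the abstractors, our definitions make four
corrections or clarifications.

\begin{itemize}
\item[(C1)] A replacement may affect only some of the occurrences of a sub-term.
\item[(C2)] An inadmissible output is passed over. Accordingly, the proviso ``$G$
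is not \ldots'' of the printed case~3 now means that case~1 was not used.
\item[(C3)] All the replaced sub-terms are instances of one template. The printed
case~3 says this explicitly for $\InvL$ only.
\item[(C4)] Replacements are made in succession, so calls may be nested, and the
calls may have different numbers of arguments.
\end{itemize}

\section{Examples}\label{sec:examples}

Each example is within the order bounds of the completeness theorems and accounts
for one of (C1)--(C4). Here $c$ and $c'$ are constants of type $e$.

\paragraph{Example 1.}
Let $H=p(c,c)$ and $G=\lambda x.p(x,c)$. Then $H=(\lambda w.w@c)@G$ and $H=G@c$.
Now $G$ is not the identity, is not a sub-term of $H$, and contains no
application. So a printed test can succeed only by producing $G$ through
abstraction from a sub-term of $H$. Since the two copies of $c$ are always
replaced together, this can give $\lambda x.p(x,x)$ but never $G$. Read literally,
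both algorithms return $\mathit{null}$, contrary to Theorems~3 and~4 of
\cite{bdgg}. With (C1), both succeed.

\paragraph{Example 2.}
Let $H=\lambda u.p(u)$ and $G=\lambda v.v$, with $u$ and $v$ of type $e$. The
equation $H=F@G$ has the solution $\lambda w.\lambda u.p(w@u)$, of order two. The
printed case~1 returns $\lambda v.v@H$, which has order at least three and cannot
be applied to $G$ in a typed way. With (C2), case 2--3 is reached and folds $u$ to
$w@u$.

\paragraph{Example 3.}
Let $H=(p(c)\leftarrow q(c').)$ and $G=\lambda w.(w@c\leftarrow w@c'.)$. If the
unrelated sub-terms $p(c)$ and $q(c')$ could both be replaced by calls, $\InvR$
would return $F=\lambda x.p(x)$. But $G@F$ reduces to $(p(c)\leftarrow p(c').)$.
Thus soundness requires (C3).

\paragraph{Example 4.}
Let $H=\lambda y.f(f(c,c),y)$ and $G=\lambda w.w@(w@c@c)$. Then $H=G@F$ for
$F=\lambda x.\lambda y.f(x,y)$. To recognize this, $\InvR$ folds $H$ to $w@f(c,c)$
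with $r=1$, and then folds $f(c,c)$ to $w@c@c$ with $r=2$. This uses (C4).

\section{Correctness and Complexity}\label{sec:results}

The theorems concern the algorithms of Section~\ref{sec:operators}, and $H$ and
$G$ are normal formulas throughout. Theorems \ref{thm:sound}--\ref{thm:right} hold
however the choices in the algorithms are made. They correspond to Theorems~1--4
of \cite{bdgg}, whose set $\Theta_F$ we take to be the set of all solutions of the
stated order.

\begin{theorem}[Soundness]\label{thm:sound}
If $\InvL(H,G)$ returns $F\neq\mathit{null}$, then $H=F@G$. If $\InvR(H,G)$
returns $F\neq\mathit{null}$, then $H=G@F$.
\end{theorem}

\begin{theorem}[Completeness of $\InvL$]\label{thm:left}
Let $H$ have order at most two and $G$ order at most one. If $H=F@G$ for some
normal formula $F$ of order at most two, then $\InvL(H,G)$ returns such a formula.
\end{theorem}

\begin{theorem}[Completeness of $\InvR$]\label{thm:right}
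Let $H$ and $G$ have order at most two. If $H=G@F$ for some normal formula $F$ of
order at most one, then $\InvR(H,G)$ returns such a formula.
\end{theorem}

\begin{theorem}[Complexity]\label{thm:time}
Suppose that all constants have base types, and let $n$ be the size of the input.
On inputs within the order bounds of Theorems \ref{thm:left} and \ref{thm:right},
respectively, $\InvL$ can be run in time $n^{O(1)}$ and $\InvR$ in time
$n^{k+O(1)}$. Here $k$ is the number of occurrences of $w$ in $M$, where
$G=\lambda w.M$.
\end{theorem}

Theorem~\ref{thm:time} is our counterpart of Theorems~5 and~6 of \cite{bdgg}, with
variables counted by occurrence. We claim no running time for other inputs.

\subsection{Soundness}

\begin{lemma}\label{lem:fold}
If $T\Rightarrow_P M$, then $(\lambda w.M)@P\red T$.
\end{lemma}

\begin{proof}
Once $P$ is substituted for $w$, each fold is undone by the reduction
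$P@A_1@\cdots@A_r\red B[A_1/x_1,\ldots,A_r/x_r]$. Hence
$(\lambda w.M)@P\red M[P/w]\red T[P/w]$, and the last term is $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
The application is typed because $F$ is admissible, so only the reduction has to
be checked. For both algorithms, case 2--3 is Lemma~\ref{lem:fold}, and in case~4
that lemma gives
\[
(\lambda z.\lambda\vec v.z@P)@(\lambda w.M)\ \red\
\lambda\vec v.(\lambda w.M)@P\ \red\ \lambda\vec v.J ,
\]
which is $H$. In case~1 of $\InvL$ we have $(\lambda v.v@H)@(\lambda v.v)\red H$.
So $\InvL$ is sound, and therefore in case~1 of $\InvR$ we have
$(\lambda v.v@J)@F\red F@J\red H$.
\end{proof}

\subsection{Completeness}

Lemma~\ref{lem:fold} has a converse when $P$ has order at most one.

\begin{lemma}\label{lem:unfold}
Let $\lambda w.M$, $P$ and $H$ be normal formulas with $H=(\lambda w.M)@P$, and
let $P$ have order at most one. Then there is a sequence $H=M_0,M_1,\ldots,M_k=M$,
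with $k\geq1$, in which each term comes from the one before by a single $P$-fold.
Moreover, $\lambda w.M_1$ is a normal formula and $(\lambda w.M_1)@P$ is typed.
\end{lemma}

\begin{proof}
Write $P=\lambda x_1\ldots\lambda x_s.B$, where $s\ge0$ and $B$ is not an
abstraction. Every $x_i$ has base type, and $P$ has the declared type of $w$. Let
$k\ge1$ be the number of occurrences of $w$ in $M$. Starting from $M_k=M$, we
construct normal typed terms $M_j$ that have $j$ occurrences of $w$ and no other
free variable.

Given $M_j$ with $j\ge1$, take its rightmost occurrence of $w$, together with as
many of its arguments as possible up to a maximum of $s$. This is a call
$w@A_1@\cdots@A_r$ with $r\le s$, and no $A_i$ contains $w$. Obtain $M_{j-1}$ by
replacing the call with
\[
J=(\lambda x_{r+1}\ldots\lambda x_s.B)[A_1/x_1,\ldots,A_r/x_r].
\]
Then $M_{j-1}$ has $j-1$ occurrences of $w$, and one $P$-fold turns it into $M_j$.
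As a reduct of $P@A_1@\cdots@A_r$, the term $J$ has every type of the call, and
the same free variables apart from $w$. So $M_{j-1}$ is typed and has no new free
variable.

It is also normal. The terms $B$ and $A_i$ are normal, and a variable of base type
is never applied to an argument, so $J$ is normal. A redex could therefore arise
only if $J$ were an abstraction applied to a further argument. If $r<s$, there is
no further argument. If $r=s$, then $J$ is not an abstraction, because $B$ is not
one and the $A_i$ have base types.

Finally, $M_0\Rightarrow_P M$, so $(\lambda w.M)@P\red M_0$ by
Lemma~\ref{lem:fold}. Since $M_0$ and $H$ are both normal, $M_0=H$. The claims
about $\lambda w.M_1$ follow from the properties of $M_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:left}]
Apply Lemma~\ref{lem:unfold} to a solution $\lambda w.M$, with $P=G$. It shows
that case 2--3 offers the admissible output $\lambda w.M_1$. So the algorithm
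returns some normal formula $F$, and $H=F@G$ by Theorem~\ref{thm:sound}. Then $F$
has a type $\sigma\to\tau$, where $\sigma$ is a type of $G$ and $\tau$ is a type
of $H$. Its order is therefore at most two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:right}]
Apply Lemma~\ref{lem:unfold} to $G=\lambda w.M$, with $P$ a solution. It shows
that case 2--3 offers the admissible output $P$. So the algorithm returns some
normal formula $F$, and $H=G@F$ by Theorem~\ref{thm:sound}. Since $G$ has order at
most two, its argument $F$ has order at most one.
\end{proof}

\subsection{Complexity}\label{sec:complexity}

It remains to show that the additional choices allowed by (C1) and (C4) need not
be searched exhaustively. The last step below compares several terms position by
position, as in Plotkin's anti-unification \cite{plotkin}.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Admissibility can be checked in polynomial time, since a term has at most seven
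types. Case~4 can be skipped: if it offered an admissible output, there would be a
solution, and case 2--3 would apply by Lemma~\ref{lem:unfold}.

For $\InvL$, that lemma shows that single folds suffice. Try each position in $H$,
each $r$, and each type of $G$ as the type of $w$. The $A_i$ are read off by
comparing the body of $G$ with the sub-term at that position. This takes
polynomial time, and so does case~1 of $\InvR$.

For case 2--3 of $\InvR$, every normal solution is a permitted output by
Lemma~\ref{lem:unfold}, so it suffices to find one if there is one. Let $w$ have
type $b_1\to\cdots\to b_s\to b$, with all $b_i$ and $b$ base types. Count
constants as symbols without arguments. A solution has the form
$\lambda x_1\ldots\lambda x_s.B$, where $x_i$ is declared of type $b_i$ and $B$ is
a \emph{pattern}, that is, a typed term built from symbols and the $x_i$.

\emph{Choosing the results of the calls.}
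Write $M=\lambda\vec u.N$, where $N$ is not an abstraction. The symbols, $w$ and
the variables $\vec u$ take only arguments of base type. So each occurrence of $w$
has all $s$ arguments, except possibly one at the head of $N$. Give that one fresh
variables as its missing arguments and append them to $\vec u$; this does not
change the solutions. Then $H$ must have the form $\lambda\vec u.H'$ after
renaming.

Number the calls from right to left. For a solution, the proof of
Lemma~\ref{lem:unfold} replaces the $j$th call, whose arguments at that stage are
$\vec A^j$, by $J^j=B[\vec A^j/\vec x]$. Later steps discard no argument, so $J^j$
is a sub-term of $H'$. Try all of the at most $n^k$ sequences $(J^1,\ldots,J^k)$
of sub-terms of type $b$. Making the replacements determines the $\vec A^j$, and
we keep a sequence if the final term is $H$. It remains to find, in polynomial
time, a pattern $B$ of type $b$ that contains every $x_i$ and satisfies
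$B[\vec A^j/\vec x]=J^j$ for all $j$. Any such $B$ gives a solution.

\emph{Finding the pattern.}
The \emph{value} of a pattern $U$ is the tuple $(U[\vec A^j/\vec x])_{j\le k}$.
Call a tuple of typed terms \emph{compound} if it is the value of a pattern other
than a variable. This can be tested recursively: the entries must begin with the
same symbol, and each tuple of corresponding arguments must be compound or be the
value of an $x_i$ whose type fits that argument place.

Build $B$ from the top, labelling each hole with a tuple and a required type.
Begin with one hole, labelled $(J^1,\ldots,J^k)$ and $b$. While holes remain, take
a label $T$ whose first entry is largest. By bipartite matching, put all the
variables of value $T$ into distinct holes labelled $T$ whose required types they
have. If $T$ is compound, fill the other holes labelled $T$ with the common first
symbol, opening holes for its arguments. If it is not, fill them with any
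variables of value $T$ that have the required types. Reject if a step is
impossible or some $x_i$ is never placed. Holes are positions of $J^1$, so this
takes polynomial time, and an accepted pattern has the required properties.

Conversely, suppose that a suitable pattern exists, and choose one, $B^*$, with
the most occurrences of symbols; their number is bounded by the size of $J^1$. A
variable $x_i$ of compound value occurs only once in $B^*$. Otherwise one
occurrence could be replaced by a non-variable pattern of the same value, which
has type $b_i$ because it begins with the same symbol as $A^1_i$. So in $B^*$, as
in the procedure, the number of positions of value $T$ that carry a symbol is zero
if $T$ is not compound, and otherwise is the number of positions of value $T$
minus the number of variables of value $T$. The labels directly below such a
position depend on $T$ alone. By induction on decreasing size, the holes labelled
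$T$ therefore have the same required types, with multiplicity, as the positions of
value $T$ in $B^*$. Hence every step is possible and every $x_i$ is placed.
\end{proof}

\section{Conclusion}

With the corrections (C1)--(C4), the inverse lambda algorithms are sound at all
orders and complete within the order bounds stated in \cite{bdgg}. Soundness holds
because reduction undoes a fold. Completeness holds because, for an argument of
order at most one, folds undo the whole reduction. The algorithm $\InvL$ needs
only the first of these folds, and $\InvR$ uses all of them.

\end{document}
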